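# The Exact Sample Complexity of Safe Exploration with Gaussian Processes at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy evaluations are needed to learn about an unknown constraint when, with probability $1-\delta$, no evaluation may violate it. The constraint has a known RKHS norm bound, and the noise is Gaussian with known, possibly input-dependent variance. One safe parameter is given, whose safety alone implies the safety of no other. For every continuous kernel, and for tasks that include reaching a target and classifying the domain, we show that the optimal number of evaluations at a constraint $f$ is $(T^*(f)+o(1))\ln(1/\delta)$ in probability as $\delta\to0$. The constant $T^*$ is the value of a minimum-time control problem. For the RBF kernel and an interior, strictly safe seed, one algorithm attains it at all constraints simultaneously. For general kernels, the lower semicontinuous cost functions that one algorithm can attain are exactly those attainable in a deterministic exploration game. For Matérn kernels in dimension at least two, this game shows that on a safe improvement task every algorithm loses a polynomial factor on some constraints. We also identify the run-independent set that can be safely explored with $O(\ln(1/\delta))$ evaluations.

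## 1 Introduction

A safe learner has to collect evidence that a parameter is safe before it evaluates that parameter. Each evaluation therefore serves two purposes: it informs the final decision, and it unlocks later evaluations. Methods based on Gaussian processes (GPs) handle this by maximizing an acquisition function over a growing safe set (Schreiter et al., 2015; Sui et al., 2015).

Bottero et al. (2022) argued that the acquisition function should measure information about safety, rather than uncertainty about the constraint, especially under heteroskedastic noise. Their method, ISE, improves data efficiency in experiments. This raises the question of how data-efficient safe exploration can be, and which notion of information attains the limit. They also asked for a convergence notion that depends neither on the run nor on a Lipschitz constant.

**Our contribution.** We answer these questions in the limit $\delta\to0$, for the model of Section 2 (known norm bound, known Gaussian noise, and Assumption 1 on the seed).

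- We define a characteristic time $T^*(f)$ and prove that it is the exact optimal cost at $f$, in units of $\ln(1/\delta)$. The lower bound covers all safe algorithms, including randomized ones that maintain no safe set.
- We characterize the lower semicontinuous functions $f\mapsto T(f)$ that a single algorithm can attain. They are the costs of a game in which the constraint is visible for free on the certified set and only evidence is charged.
- For the RBF kernel we give an algorithm that attains $T^*$. With an interior seed and a fixed margin at the seed, this holds uniformly over constraints with $T^*$ polynomial in $\ln(1/\delta)$.
- For Matérn kernels on $[0,1]^d$ with $d\ge2$, the function $T^*$ is unattainable on a safe improvement task. Every algorithm pays order $(T^*)^{(2\nu+d)/(2\nu+1)}$ on some constraints, while $(T^*)^{(2\nu+d)/(2\nu)+o(1)}$ is attainable.
- We determine which targets can be reached with $O(\ln(1/\delta))$ evaluations. We also show that no acquisition function achieves this order with the customary safe set and multiplier $\beta_n\gtrsim\sqrt{\ln(1/\delta)}$.

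**Related work.** SafeOpt and StageOpt converge to a reachable set defined through a Lipschitz constant (Sui et al., 2015, 2018). Bottero et al. (2024), Hübotter et al. (2024) and Prajapat et al. (2024) give exploration guarantees that rely on GP confidence bounds. These are upper bounds for specific algorithms, in terms of an accuracy parameter and the information capacity. Amani et al. (2020) learn a finite-dimensional constraint from the seed set, and Losalka and Scarlett (2023) observe that bump functions obstruct this for Matérn kernels. Yang et al. (2026) describe the limit of exploration for deterministic Lipschitz systems as a fixed point.

Characteristic times come from sequential testing and pure exploration (Chernoff, 1959; Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). There, any arm may be sampled at any time, and one algorithm attains the bound at all instances. Camilleri et al. (2022) and Das et al. (2027) constrain the recommendation but not the samples, and Zhao (2026) treats unconstrained Lipschitz optimization. Wang et al. (2022) constrain the samples in coordinate-wise linear and monotone models.

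The closest lower-bound idea is due to Saligrama (2026), who measures information just before the first action that is unsafe under an alternative model. We use the same stopping principle along a whole trajectory, for a continuum of alternatives. To our knowledge, no earlier work gives a matching instance-dependent constant for kernel-based safe exploration, or determines when one algorithm can attain it.

## 2 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$. Write $k_x=k(x,\cdot)$ and let $\mathcal H_k$ be the RKHS. Given a safe seed $x_0$ and a bound $B$, the constraint $f$ belongs to
$$\mathcal F=\{g\in\mathcal H_k:\ \|g\|_k\le B,\ g(x_0)\ge0\}.$$
This set is convex and compact in the supremum norm. Evaluating $x_n$ returns $y_n=f(x_n)+s(x_n)\xi_n$, where the $\xi_n$ are independent standard normal variables and $s>0$ is continuous and known.

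**Assumption 1.** Some $g_0\in\mathcal F$ satisfies $g_0(x_0)=0$ and $g_0(x)<0$ for all $x\ne x_0$.

We impose this throughout. For the RBF and Matérn kernels with lengthscale $\ell$, it holds with a small multiple of $-|x-x_0|^2e^{-|x-x_0|^2/2\ell^2}$.

**Gaussian processes.** Let $\mu_n$ and $\sigma_n$ be the posterior mean and standard deviation of a zero-mean GP with kernel $k$ and noise variance $s^2$. A *design* $\lambda$ is a finitely supported nonnegative measure on $\mathcal X$, with total mass $|\lambda|$. Put
$$A_\lambda=\mathrm{Id}+\sum_x\frac{\lambda(x)}{s^2(x)}\,k_x\otimes k_x,\qquad \gamma_t=\sup_{|\lambda|\le t}\tfrac12\ln\det A_\lambda .$$
Thus $\gamma_t$ is the information capacity of Srinivas et al. (2010), with fractional repetitions allowed. Let $I_n\le\gamma_n$ be the value of $\frac12\ln\det A_\lambda$ at the counting measure of the first $n$ evaluations.

**Safe set.** ISE and related methods evaluate within
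$$\{x:\mu_n(x)-\beta_n\sigma_n(x)\ge0\}\cup\{x_0\}. \tag{1}$$
We do not require algorithms to have this form.

**Safe exploration.** A *claim* is a statement $\psi(f)\ge0$, where $\psi$ is affine and 1-Lipschitz in the supremum norm. We allow all *safety claims* $\psi_x(g)=g(x)$ with $x\neq x_0$. Every other claim must satisfy $\min_{\mathcal F}\psi\le-\kappa$ for a fixed $\kappa>0$, so that it is not close to being true a priori.

An *answer* $a$ is a nonempty set of claims. It is correct for $g$ if $c_a(g):=\inf_{\psi\in a}\psi(g)\ge0$. A *task* is a family of answers. For nonnegative kernels with $k(x,x)=1$, examples are:

- *Reaching.* Certify that a given nonempty compact set $Z\not\ni x_0$ is safe.
- *Classification.* Return a safe set that contains $\{f>\varepsilon\}$, for a given $0<\varepsilon<B$.
- *Optimization.* Return $(z,v)$ with $v\le f(z)$ and $\max f\le v+\varepsilon$, where $v$ ranges over a compact subinterval of $(0,B-\varepsilon)$.
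- *Improvement.* Return $z\neq x_0$ with $f(z)\ge2f(x_0)$. Here $\psi(g)=(g(z)-2g(x_0))/3$.

Fix a task. An algorithm chooses evaluations adaptively, possibly at random, and may stop after $\tau$ of them with an answer. It is **$\delta$-safe** if, for every $g\in\mathcal F$,
$$P_g\big(g(x_n)<0\text{ for some }n,\text{ or the answer is incorrect}\big)\le\delta .$$
Write $L=\ln(1/\delta)$. A function $T:\mathcal F\to[0,\infty]$ is **attainable** if some family of $\delta$-safe algorithms satisfies
$$P_f\big(\tau\le(T(f)+\varepsilon)L\big)\to1\qquad(\delta\to0)$$
for all $\varepsilon>0$ and all $f$ with $T(f)<\infty$.

## 3 Optimal Safe Exploration

**Evidence measure.** Define
$$\|u\|_\lambda^2=\sum_x\lambda(x)\frac{u(x)^2}{2s^2(x)},$$
and write $\|u\|_n$ when $\lambda$ counts the first $n$ evaluations. If $f$ is the truth, $L\lambda(x)$ evaluations at each $x$ give an expected log-likelihood ratio of $L\|g-f\|_\lambda^2$ against $g$. Discarding $g$ takes about $L$ nats. The surviving constraints and the resulting safe set are therefore
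$$V(\lambda,f)=\{g\in\mathcal F:\|g-f\|_\lambda\le1\},$$
$$S(\lambda,f)=\{x_0\}\cup\{x:g(x)>0\text{ for all }g\in V(\lambda,f)\}.$$
The design $\lambda$ *certifies* an answer $a$ if $c_a>0$ on $V(\lambda,f)$.

**Characteristic time.** A *plan* for $f$ with $J$ rounds is a sequence of designs $0=\lambda_0\le\dots\le\lambda_J$ such that
$$\operatorname{supp}(\lambda_{j+1}-\lambda_j)\subseteq S(\lambda_j,f)\quad\text{for all }j<J .$$
It is *successful* if $\lambda_J$ certifies some answer. Define
$$T^*(f)=\inf\{|\lambda_J|:\ (\lambda_j)\text{ is a successful plan for }f\}. \tag{2}$$
This is a minimum-time control problem: the state is the accumulated design, and the admissible controls grow with the state. Without the support condition, (2) would be the familiar max–min characteristic time.

**Exploration game.** A plan may depend on all of $f$, which an algorithm cannot see. A *strategy* on $K\subseteq\mathcal F$ assigns to each $f\in K$ a successful plan $(\lambda_j^f)_{j\le J}$, with a common $J$ and empty rounds allowed. It must be *non-anticipating*: for $f,f'\in K$ and $j<J$,
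$$f'=f\text{ on }S(\lambda_j^f,f)\quad\Longrightarrow\quad\lambda_i^{f'}=\lambda_i^f\text{ for all }i\le j+1. \tag{3}$$
Its cost at $f$ is $|\lambda_J^f|$. In words, the player sees $f$ exactly on the current safe set and pays only for mass.

**A sharp safe set.** Our algorithms use
$$C_n=\{g\in\mathcal F:\ \|g-\mu_i\|_i^2\le L+I_i+B^2/2\text{ for all }i\le n\},$$
$$S_n=\{x_0\}\cup\{x:g(x)>0\text{ for all }g\in C_n\}.$$
This is a mixture confidence set (Abbasi-Yadkori et al., 2011) intersected with the norm ball, as in Flynn and Reeb (2024). By Lemma 2, an algorithm is $\delta$-safe if it evaluates only in $S_n$ and returns only answers that are correct on all of $C_n$.

For the RBF kernel, a lower-order number of evaluations near the seed reveals $f$ well enough to plan. Choose $\theta\le1/10$ and an integer $q$, depending on $\delta$, such that
$$\theta\to0,\qquad q\ln(1/\theta)=o(\ln L),\qquad \frac{q\ln q}{\ln L}\to\infty .$$
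One choice for small $\delta$ is $\theta=1/\ln\ln L$ and $q=\lceil\ln L/\sqrt{\ln\ln L}\rceil$. Let $Y$ be the regular grid of $q^d$ points in $x_0+[0,\theta]^d$.

> **Algorithm 1 (RBF kernel).** At all times, stop as soon as some answer is correct on all of $C_n$, and replace any requested point outside $S_n$ by $x_0$.
>
> 1. Evaluate $x_0$ until $Y\subseteq S_n$.
> 2. For $M=1,2,4,\dots$, evaluate each point of $Y$ another $\lceil M\sqrt L\rceil$ times. Let $\hat f\in\mathcal F$ minimize the largest deviation from the new averages. Exit when $T^*(\hat f)\le M$.
> 3. Choose a successful plan for $\hat f$ that minimizes $|\lambda_J|+|\operatorname{supp}\lambda_J|/L$ to within $\theta$.
> 4. For $j=1,\dots,J$, add evaluations until each $x$ has been evaluated at least $(1+3\theta)^2L\lambda_j(x)$ times. Afterwards evaluate $x_0$.

## 4 Theoretical Results

All proofs are in Appendix A. We begin with the lower bound.

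**Theorem 1.** *For all $M\ge1$ and $\theta\in(0,1/10]$ there is $N<\infty$ such that every $\delta$-safe algorithm satisfies, for every $f\in\mathcal F$,*
$$P_f\big(\tau\le ML\ \text{ and }\ \tau<(1-2\theta)^2\,T^*(f)L\big)\le N\delta^{\theta^2}.$$
*In particular, $P_f(\tau\le tL)\to0$ for every $t<T^*(f)$. For the RBF kernel, $\ln N=O(\ln^{d+1}(M/\theta))$.*

The proof shows that the trajectory of any safe algorithm, after rescaling, is a plan with high probability. Our main result says that the game captures every remaining obstacle.

**Theorem 2.** *A lower semicontinuous $T:\mathcal F\to[0,\infty]$ is attainable if and only if, for all $M<\infty$ and $\varepsilon>0$, there is a strategy on $\{T\le M\}$ whose cost is at most $T+\varepsilon$. The "only if" part holds for every $T$.*

**Corollary 1.**

*(a) For each $f\in\mathcal F$, the minimum of $T(f)$ over attainable $T$ is $T^*(f)$.*

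*(b) Suppose that every function in $\mathcal H_k$ vanishing on a neighborhood of $x_0$ vanishes on $\mathcal X$. Then $T^*$ itself is attainable.*

The algorithm in (a) is tuned to $f$, but it is safe on all of $\mathcal F$. For the RBF kernel, (b) holds with an explicit algorithm, even when the difficulty of the constraint grows with $L$.

**Theorem 3.** *Let $k$ be the RBF kernel and let $x_0$ be interior to $\mathcal X$. Algorithm 1 is $\delta$-safe. For all $p\ge1$, $h_0>0$ and $\varepsilon>0$,*
$$\sup_{f\in\mathcal F:\ f(x_0)\ge h_0,\ T^*(f)\le L^p}P_f\left(\left|\frac{\tau}{T^*(f)L}-1\right|>\varepsilon\right)\to0 .$$

By Theorem 1, no algorithm has a smaller constant anywhere in this range.

We next describe the limit of exploration. Let $f(x_0)>0$. For $S\ni x_0$, let $m_S$ and $\sigma_S$ be the GP mean and standard deviation given the exact values of $f$ on $S$. That is, $m_S$ is the projection of $f$ on the closed span of $\{k_y:y\in S\}$, and $\sigma_S(x)$ is the distance from $k_x$ to that span. Define
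$$\Gamma(S)=\Big\{x:\ m_S(x)>\sqrt{B^2-\|m_S\|_k^2}\ \sigma_S(x)\Big\},\qquad R(f)=\bigcup_{j\ge0}\Gamma^j(\{x_0\}).$$
The set $R(f)$ depends only on $f$, $k$, $B$ and $x_0$.

**Theorem 4.**

*(a) For every task, the function*
$$T(f)=2\min\big\{N\in\{1,2,4,\dots\}:\ N/\gamma_N\ge(20B^2+8)\,T^*(f)\big\}$$
*is attainable. It is finite wherever $T^*$ is.*

*(b) Let $f(x_0)>0$. For the reaching task, $T^*(f)<\infty$ if and only if $Z\subseteq R(f)$. For every $M$ and every family of $\delta$-safe algorithms, all evaluations among the first $ML$ lie in $R(f)$ with probability tending to one.*

Thus one algorithm certifies $Z$ in $O(L)$ evaluations whenever $Z\subseteq R(f)$, and no algorithm does so otherwise. For Matérn kernels on a cube, (a) gives $T\le(T^*)^{(2\nu+d)/(2\nu)+o(1)}$ as $T^*\to\infty$. A polynomial loss is unavoidable.

**Theorem 5.** *Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^d$ with $d\ge2$, and consider the improvement task. There are $c,C>0$ such that, for every attainable $T$ and all small $\varepsilon>0$, some $f\in\mathcal F$ satisfies*
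$$T^*(f)\le C\varepsilon^{-2-1/\nu}\qquad\text{and}\qquad T(f)\ge c\,\varepsilon^{-2-d/\nu}.$$
*In particular, no constant multiple of $T^*$ is attainable.*

In unconstrained pure exploration, finding out where to sample has lower-order cost as $\delta\to0$. Here, even looking at a new region requires evidence of order $L$ that it is safe.

Finally, the choice of safe set matters as much as the acquisition function.

**Proposition 1.** *Consider the reaching task. Suppose that an algorithm evaluates only in the set (1), with $\beta_n\ge c\sqrt L$ for a fixed $c>0$, and stops only when that set contains $Z$. Then $P_f(\tau\le ML)\to0$ for every $M$ and every $f\in\mathcal F$.*

This covers ISE with the multipliers that its safety guarantee prescribes.

## 5 Discussion and Limitations

The results support the view that safe exploration should target information about safety. At high confidence, the relevant quantity is evidence against the most dangerous remaining constraint, optimized over the whole trajectory. Heteroskedastic noise enters exactly through the weights $1/s^2(x)$.

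Our optimality statements hold in probability as $\delta\to0$. They do not rank methods at moderate confidence, or with a heuristic constant $\beta_n$. Proposition 1 does not cover Lipschitz-based safe sets or a regularization retuned with $\delta$. All results require a valid bound $B$, which can be hard to obtain (Fiedler et al., 2024).

We make no claim of computational efficiency. Problem (2) is nonconvex, and the algorithm behind Theorem 2 is obtained by compactness. The exact Matérn exponent remains open between $(2\nu+d)/(2\nu+1)$ and $(2\nu+d)/(2\nu)$.

## 6 Conclusion and Societal Impact

In the model studied here, safe exploration at high confidence is equivalent to a deterministic game. The optimal cost at a given constraint is a minimum time. Whether one algorithm can attain this cost everywhere depends on the kernel: it can for the RBF kernel, and in general it cannot for Matérn kernels.

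Sharp limits can help to budget experiments on safety-critical systems. However, Algorithm 1 extrapolates aggressively, so its guarantee should not be relied on when the kernel may be misspecified.

## Appendix A Proofs

Put $b=1/(\sqrt2\min s)$, so that
$$\|u\|_\lambda\le b\sqrt{|\lambda|}\,\|u\|_\infty . \tag{4}$$
We use the following facts without further comment.

- As $\lambda$ increases, $V(\lambda,f)$ shrinks and $S(\lambda,f)$ grows. Both depend on $f$ only through its values on $\operatorname{supp}\lambda$.
- Every answer is incorrect for some $g\in\mathcal F$. Hence $T^*\ge(2Bb)^{-2}$ by (4).
- Let $m_0(f)=2s^2(x_0)/f(x_0)^2\in(0,\infty]$. A design concentrated at $x_0$ with mass at most $m_0$ leaves $g_0$ in $V$. So a plan that leaves the seed puts mass greater than $m_0$ on it.
- Conversely, once the mass at $x_0$ exceeds $m_0$, equicontinuity of $\mathcal F$ shows that $S$ contains a neighborhood of $x_0$.

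The first two lemmas are standard (Vakili et al., 2021; Abbasi-Yadkori et al., 2011). We prove the versions that we need.

**Lemma 1.** *We always have $\gamma_t=o(t)$. For Matérn kernels on a cube, $\gamma_t=O(t^{d/(2\nu+d)}\ln t)$. For the RBF kernel, let $E_q$ consist of the functions $e^{-|x-x_0|^2/2\ell^2}Q(x)$ with $Q$ a polynomial of degree less than $q$. Then*
$$\chi_q:=\sup_x\operatorname{dist}(k_x,E_q)\le C^q/\sqrt{q!},$$
*$\gamma_t=O(\ln^{d+1}t)$, and $\mathcal F$ has an $\eta$-net in the supremum norm whose logarithmic size is $O(\ln^{d+1}(1/\eta))$.*

*Proof.* Suppose that an $m$-dimensional subspace $E$ is within distance $\chi$ of every $k_x$. Apply Fischer's determinant inequality to the blocks $E$ and $E^\perp$, and use $\ln\det(\mathrm{Id}+D)\le\operatorname{tr}D$ on $E^\perp$. This gives
$$\gamma_t\le\tfrac m2\ln(1+2b^2t)+b^2t\chi^2 .$$
By continuity of $k$, any $\chi>0$ is possible with finite $m$. This proves $\gamma_t=o(t)$.

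The Matérn RKHS is the restriction of $H^{\nu+d/2}(\mathbb R^d)$. Extend a function, multiply it by a fixed cutoff, and truncate its Fourier series on a larger torus to $m$ terms. By Cauchy–Schwarz, the uniform error is $O(m^{-\nu/d})$ times its norm. The representers of these $m$ coefficients span a space with $\chi=O(m^{-\nu/d})$. Take $m\asymp t^{d/(2\nu+d)}$.

For the RBF kernel, expanding $\exp(\langle x-x_0,x'-x_0\rangle/\ell^2)$ gives
$$\chi_q^2\le\sup_x e^{-w}\sum_{j\ge q}\frac{w^j}{j!}\le\sup_x\frac{w^q}{q!},\qquad w=|x-x_0|^2/\ell^2 .$$
Also $\dim E_q\le q^d$. For $\gamma_t$, take $q\asymp\ln t$. For the net, take $q\asymp\ln(1/\eta)$ and cover a ball of $E_q$. ∎

**Lemma 2.**

*(a) For any algorithm and $f\in\mathcal F$, with $P_f$-probability at least $1-\alpha$,*
$$\|f-\mu_n\|_n^2+\tfrac12\|f-\mu_n\|_k^2\le\ln(1/\alpha)+I_n+B^2/2\quad\text{for all }n .$$

*(b) Let $\mathcal E$ be this event for $\alpha=e^{-\sqrt L}$. Suppose that $\theta\le1/10$ and $L^{1/4}+2\sqrt{\gamma_n+B^2}\le\theta\sqrt L$. On $\mathcal E$, every $g\in C_n$ satisfies $\|g-f\|_n\le(1+\theta)\sqrt L$. If also $\|f-h\|_\lambda\le\theta$, and each $x$ has been evaluated at least $(1+3\theta)^2L\lambda(x)$ times, then $C_n\subseteq V(\lambda,h)$.*

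*Proof.* The GP marginal likelihood divided by the likelihood of $f$ is a nonnegative $P_f$-martingale with mean one. Completing the square shows that its logarithm is
$$\|f-\mu_n\|_n^2+\tfrac12\|f-\mu_n\|_k^2-\tfrac12\|f\|_k^2-I_n .$$
Ville's inequality gives (a). The first statement of (b) is the triangle inequality through $\mu_n$. It implies $\|g-f\|_\lambda\le(1+\theta)/(1+3\theta)\le1-\theta$, and hence $\|g-h\|_\lambda\le1$. ∎

**Lemma 3.**

*(a) If $(\lambda_j)$ is a successful plan for $h$ and $\|f-h\|_{\lambda_J}\le\theta<1$, then $(\lambda_j/(1-\theta)^2)$ is a successful plan for $f$. Consequently $T^*$ is lower semicontinuous.*

*(b) Suppose that $f$ has a successful plan of mass $m$. Let $0<\theta\le1$ and $J\ge8B^2b^2m/\theta$. Then $f$ has a successful plan with $J$ rounds, each of mass $(1+\theta)m/J$.*

*Proof.* (a) The triangle inequality gives $V(\lambda_j/(1-\theta)^2,f)\subseteq V(\lambda_j,h)$. Semicontinuity then follows from (4).

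(b) Interpolate the plan linearly to an increasing path $\lambda(t)$ with $|\lambda(t)|=t$. Note that $\lambda(t)$ is supported in $S(\lambda(t),f)$. Set $\lambda_j'=(1+\theta)\lambda(jm/J)$. For $j<J$ and $g\in V(\lambda'_j,f)$,
$$\|g-f\|^2_{\lambda((j+1)m/J)}\le\frac1{1+\theta}+\frac{4B^2b^2m}{J}\le1 .$$
So $S(\lambda_j',f)$ contains the support of $\lambda'_{j+1}$. Finally, $\lambda'_J\ge\lambda(m)$ certifies an answer. ∎

We say that an algorithm *makes the claim $\psi$ at time $n$* if $\psi=\psi_{x_{n+1}}$ with $x_{n+1}\ne x_0$, or if $n=\tau$ and $\psi$ belongs to its answer.

**Lemma 4.** *For $M\ge1$ and $0<\theta\le1/10$ there are $\eta>0$ and $N<\infty$ with the following property. For every $\delta$-safe algorithm and $f\in\mathcal F$, with $P_f$-probability at least $1-N\delta^{\theta^2}$, every claim $\psi$ made at a time $n\le ML$ satisfies*
$$\psi(g)>\eta\quad\text{for all }g\in\mathcal F\text{ with }\|g-f\|_n\le(1-2\theta)\sqrt L .$$
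*For the RBF kernel, $\ln N=O(\ln^{d+1}(M/\theta))$.*

*Proof.* **One alternative.** Fix $g'\in\mathcal F$. Let $\rho$ be the first time that a claim false for $g'$ is made, and set
$$D_{g'}=\{\rho\le ML,\ \|g'-f\|_\rho\le(1-\theta)\sqrt L\}.$$
Safety gives $P_{g'}(D_{g'})\le\delta$. Let $W_n$ be the likelihood ratio of $f$ to $g'$, and let $p=1/(1-\theta)$. Then $W_n^p\exp(-p(p-1)\|g'-f\|_n^2)$ is a $P_{g'}$-martingale with mean one. Optional stopping and Hölder's inequality give
$$P_f(D_{g'})=E_{g'}[W_\rho\mathbf 1_{D_{g'}}]\le e^{(p-1)(1-\theta)^2L}\,\delta^{1-1/p}=\delta^{\theta^2}.$$

**Finitely many alternatives suffice.** Define
$$r=\min\{B,\theta/(b\sqrt M)\},\qquad t=r/(4B),\qquad U=\{x:\|k_x-k_{x_0}\|_k<r/(2B)\}.$$
Let $\kappa'=\min\{\kappa,\inf_{\mathcal X\setminus U}(-g_0)\}>0$ and $\eta=\min\{t\kappa',r\}/4$. Let $G\subset\mathcal F$ be a finite $\eta$-net that contains $g_0$, and put $N=|G|$.

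Suppose that $\psi$ is made at a time $n\le ML$, and that some $g\in\mathcal F$ has $\psi(g)\le\eta$ and $\|g-f\|_n\le(1-2\theta)\sqrt L$. We show that $D_{g'}$ occurs for some $g'\in G$. A union bound then finishes the proof.

First suppose that $\psi$ is not a safety claim at a point of $U$. Then some $g_1\in\mathcal F$ has $\psi(g_1)\le-\kappa'$. The function $(1-t)g+tg_1$ lies in $\mathcal F$, is within $r/2$ of $g$, and has $\psi$-value at most $-3\eta$. Its nearest point $g'\in G$ satisfies $\psi(g')<0$ and $\|g'-g\|_\infty\le r$. By (4), $D_{g'}$ occurs.

Now suppose that $\psi=\psi_x$ with $x\in U\setminus\{x_0\}$. Then $0\le g(x_0)\le\eta+r/2\le r$. The claim is false for $g_0$, so the time $\rho$ associated with $g_0$ is at most $n$. The first $\rho$ evaluations are all at $x_0$, where $|g-g_0|\le r$. By (4), $D_{g_0}$ occurs.

For the RBF kernel, we may take $-g_0(x)\ge c|x-x_0|^2$. Then $\eta\ge c'r^3$, and Lemma 1 bounds $N$. ∎

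### Proof of Theorem 1

Work on the event of Lemma 4, and suppose that $\tau\le ML$. Divide the counting measures of the first $0,1,\dots,\tau$ evaluations by $(1-2\theta)^2L$. The lemma says that these designs form a plan for $f$, and that the last one certifies the returned answer. Hence $T^*(f)\le\tau/((1-2\theta)^2L)$. ∎

### Proof of Theorem 2

Fix $M$ and $\varepsilon\in(0,1)$, and let $K=\{T\le M\}$.

**Necessity.** We round runs of the algorithm to a finite set of plans, and then couple the runs.

*Rounding.* Put $M'=M+1$. Choose $\theta\le1/10$ so small that $w=((1+\theta)/(1-4\theta))^2$ satisfies $w(t+\varepsilon/3)\le t+2\varepsilon/3$ for all $0\le t\le M$. Take $\eta$ from Lemma 4 for $(M',\theta)$.

Choose a measurable map $\pi$ from $\mathcal X$ to a finite set $Y\subset\mathcal X$ such that $\pi x_0=x_0$ and
$$s(\pi x)\le(1+\theta)s(x),\qquad 2B\|k_x-k_{\pi x}\|_k\le\min\{\eta,\theta/(b\sqrt{M'})\}.$$
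Choose $\zeta,\Delta>0$ with $\zeta|Y|\le\varepsilon/3$ and $2Bb\sqrt{2\Delta}\le\theta$. Let $J=\lceil M'/\Delta\rceil$.

Split a run into blocks of $\lceil\Delta L\rceil$ evaluations, which is at most $2\Delta L$ for small $\delta$. Let $N_j(y)$ count the evaluations in the first $j$ blocks that $\pi$ maps to $y$. Set
$$\lambda_j(y)=\zeta\,\big\lceil wN_j(y)/(\zeta L)\big\rceil .$$

Call a run under $f\in K$ *good* if the event of Lemma 4 holds and $\tau\le(T(f)+\varepsilon/3)L$. For each $f$, its probability tends to one.

Consider a good run, and let $g\in V(\lambda_j,f)$. For every $n\le\tau$ up to the end of block $j+1$,
$$\|g-f\|_n\le(1+\theta)\sqrt{L/w}+\theta\sqrt L+\theta\sqrt L=(1-2\theta)\sqrt L .$$
The three terms account for the rounded design, the displacement by $\pi$, and the current block. By Lemma 4, each $x\ne x_0$ evaluated in block $j+1$ has $g(x)>\eta$, and therefore $g(\pi x)>0$. So both $x$ and $\pi x$ lie in $S(\lambda_j,f)$. The same bound shows that $\lambda_J$ certifies the answer.

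Thus $(\lambda_j)$ is a successful plan of mass at most $T(f)+\varepsilon$. It belongs to a finite set $\mathcal P$ of sequences that depends on neither $f$ nor $\delta$.

*Coupling.* Let $K'\subseteq K$ be finite. Run the algorithm on all $f\in K'$ with the same internal randomness and the same variables $\xi_n$. For small $\delta$, there is an outcome on which all these runs are good. Fix it.

The first $j+1$ blocks of the run under $f$ evaluate only in $S(\lambda_j^f,f)$. If $f'=f$ on that set, the two runs coincide through those blocks, which gives (3). So there is a strategy on $K'$ with values in $\mathcal P$ and cost at most $T+\varepsilon$.

Each requirement on such a strategy involves at most two functions. Compactness of the product space $\mathcal P^K$ therefore yields a strategy on all of $K$.

**Sufficiency.** Now $K$ is compact. Take a strategy on $K$ with cost at most $T+\varepsilon$. The difficulty is that it may react discontinuously to values that we can only estimate. We construct a finite, noise-tolerant procedure that follows the plan of a function close to $f$.

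*The tree.* The root is $K$, at depth $0$. The members of a node $A$ at depth $j$ will share $\lambda_0,\dots,\lambda_j$ and the set $S_A=S(\lambda_j,\cdot)$. For $j<J$, the children of $A$ are its classes under restriction to $S_A$.

By (3), the members of a child share $\lambda_{j+1}$. They agree on its support, so they also share $V(\lambda_{j+1},\cdot)$ and the next safe set. All nodes are compact, and each leaf has a common certified answer.

For $f\in K$, define
$$\varrho(f,A)=\inf_{h\in A}\max\{\|f-h\|_\infty,\ T(h)-T(f)\}.$$
Choose $\theta\le1/10$ with $(1+3\theta)^2(t+2\varepsilon)\le t+3\varepsilon$ for $0\le t\le M$. Put $r_0=\min\{\varepsilon,\theta/(b\sqrt{M+\varepsilon})\}$.

*Tolerances.* Give each leaf the tolerance $r(A)=r_0$, and proceed upward. Let $A$ be a node whose children have tolerances. For a child $A'$, let $y_{A'}$ be its common restriction to $S_A$. There is $e(A')>0$ such that
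$$h\in A,\quad\sup_{S_A}|h-y_{A'}|<e(A')\quad\Longrightarrow\quad\varrho(h,A')<r(A')/2. \tag{5}$$
Indeed, otherwise a sequence of counterexamples $h_i$ would converge to some $h\in A'$. Since $T(h)\le\liminf T(h_i)$, this would force $\varrho(h_i,A')\to0$.

The open sets $\{h\in A:\sup_{S_A}|h-y_{A'}|<e(A')/4\}$ cover $A$. Retain finitely many children whose sets cover it, and let $e$ be the least of their values $e(A')$. By equicontinuity, there is a finite $Y_A\subseteq S_A$ with
$$\sup_{S_A}|h-h'|\le\max_{Y_A}|h-h'|+e/8\qquad\text{for all }h,h'\in\mathcal F .$$
Let $r(A)$ be the minimum of $e/16$ and of $r(A')/2$ over the retained children.

Suppose that $\varrho(f,A)<r(A)$, with witness $h\in A$, and that $\hat y$ estimates $f$ on $Y_A$ with error at most $r(A)$. Then $\hat y$ is within $e/8$ of $h$ on $Y_A$. So some retained child satisfies
$$\max_{Y_A}|\hat y-y_{A'}|<e(A')/2. \tag{6}$$
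Any retained child satisfying (6) has $\sup_{S_A}|h-y_{A'}|<e(A')$. By (5),
$$\varrho(f,A')\le r(A)+\varrho(h,A')<r(A').$$

*The algorithm.* Start at the root. At a node $A$ of depth $j<J$:

1. Evaluate each point of $Y_A$ another $\lceil\sqrt L\rceil$ times, and let $\hat y$ be the averages.
2. Move to a retained child satisfying (6).
3. Add evaluations until each $x$ has been evaluated at least $(1+3\theta)^2L\lambda_{j+1}(x)$ times.

At a leaf, return its answer if that answer is correct on $C_n$. If any step is impossible, or requests a point outside $S_n$, evaluate $x_0$ forever. This algorithm is $\delta$-safe.

Only finitely many nodes can be reached, so these steps use $O(L)$ evaluations. By Lemma 1, Lemma 2(b) applies for small $\delta$. With probability tending to one, uniformly over $f\in K$, the event $\mathcal E$ holds and all averages are accurate to their tolerances.

In that case, $\varrho(f,A)<r(A)\le r_0$ at every visited node. For a witness $h$, Lemma 2(b) gives $C_n\subseteq V(\lambda_j,h)$, and hence $S_A\subseteq S_n$. So no step fails, and the final check succeeds. The witness $h$ at the leaf has $T(h)\le T(f)+\varepsilon$, and
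$$\tau\le(1+3\theta)^2(T(h)+\varepsilon)L+O(\sqrt L)\le(T(f)+4\varepsilon)L .$$
Letting $M\to\infty$ and $\varepsilon\to0$ sufficiently slowly as $\delta\to0$ gives one family that attains $T$. ∎

### Proof of Corollary 1

(a) The lower bound is Theorem 1. For the upper bound, apply Theorem 2 to the function that equals $T^*(f)$ at $f$ and $\infty$ elsewhere.

(b) By Lemma 3(a) and Theorem 2, it suffices to construct strategies on $\{T^*\le M\}$. Let $m_1(f)$ be the infimum of the masses at $x_0$ that alone certify an answer. Both $m_0$ and $m_1$ depend only on $f(x_0)$. Every successful plan puts mass at least $\min\{m_0,m_1\}$ on $x_0$.

In the first round, put mass $\min\{m_0,m_1\}+\varepsilon$ on $x_0$. If $m_1\le m_0$, this already succeeds. Otherwise the safe set now contains a neighborhood of $x_0$, on which $f$ determines itself everywhere. So (3) imposes no further restriction.

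By Lemma 3(b), choose a successful plan $(\lambda_j')$ of mass at most $T^*(f)+\varepsilon$, with a number of rounds depending only on $M$ and $\varepsilon$. Continue with the pointwise maxima $\lambda_1\vee\lambda'_j$. The cost is at most $T^*(f)+2\varepsilon$. ∎

### Proof of Theorem 3

Safety follows from Lemma 2(a). The lower bound on $\tau$ follows from Theorem 1 with $M=L^p$ and a small fixed tolerance, because $\ln N=o(L)$.

For the upper bound, all estimates below are uniform over the stated class. We work on $\mathcal E$. By Lemma 1, Lemma 2(b) applies for $n\le L^{p+2}$. Our choice of parameters gives $(C/\theta)^{dq}=L^{o(1)}$ for every fixed $C\geq1$, and $\chi_q$ decays faster than every power of $L$.

**Step 1.** After $\lceil(1+\sqrt\theta)m_0L\rceil$ evaluations at the seed, Lemma 2(b) gives $g(x_0)\ge h_0\sqrt\theta/4$ for all $g\in C_n$. Functions in $\mathcal F$ are uniformly Lipschitz and $Y$ has diameter $O(\theta)$, so $Y\subseteq S_n$.

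If $T^*(f)<m_0$, near-optimal plans stay at the seed. Lemma 2(b) with $h=f$ then shows that $(1+o(1))T^*(f)L$ evaluations at the seed suffice to stop. In either case, Step 1 uses at most $(1+o(1))\min\{m_0,T^*(f)\}L$ evaluations.

**Step 2.** With probability tending to one, every average at every stage $M\le4L^p$ has error at most $M^{-1/2}L^{-1/4}\ln L$. Then $u=\hat f-f$ is at most twice this large on $Y$, and $\|u\|_k\le2B$.

We extrapolate by polynomial truncation, in the spirit of Demanet and Townsend (2019). Let $\Pi$ be the orthogonal projection on $E_q$, so that $\|u-\Pi u\|_\infty\le2B\chi_q$. For $q$ equispaced nodes in an interval of length $\theta$, the absolute values of the Lagrange basis polynomials sum to at most
$$\Big(\frac{D(q-1)}{\theta}\Big)^{q-1}\sum_{i=0}^{q-1}\frac1{i!\,(q-1-i)!}\le\Big(\frac{2eD}{\theta}\Big)^{q-1}$$
at any point within distance $D$ of all nodes. Apply this in each coordinate to the polynomial factor of $\Pi u$. For small $\delta$, we obtain
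$$\|\hat f-f\|_\infty\le L^{o(1)}\big(M^{-1/2}L^{-1/4}+\chi_q\big)\le\frac{\theta}{b\sqrt{2M}}. \tag{7}$$
By Lemma 3(a), if either $T^*(f)$ or $T^*(\hat f)$ is at most $M$, their ratio lies between $(1-\theta)^2$ and $(1-\theta)^{-2}$. So the loop exits with $M\le\max\{1,4T^*(f)\}$ and $T^*(\hat f)=(1+o(1))T^*(f)$. It uses $O(q^dM\sqrt L)=o(T^*(f)L)$ evaluations.

**Step 3.** We show that a near-optimal plan with small support exists. By Lemma 3(b), $\hat f$ has a successful plan of mass $(1+O(\theta))T^*(\hat f)$ with $O(M/\theta)$ rounds. By Carathéodory's theorem, each increment can be moved onto at most $q^{2d}+1$ points of its support while preserving its mass and the operator
$$\sum_x\lambda(x)s^{-2}(x)\,\Pi k_x\otimes\Pi k_x .$$
This changes each $\|g-\hat f\|_{\lambda_j}$ by $O(\sqrt M\chi_q)\le\theta$, uniformly in $g\in\mathcal F$. Multiplying the new designs by $(1-\theta)^{-2}$ gives a successful plan again. Its support has $O(Mq^{2d}/\theta)=o(T^*(f)L)$ points. Therefore the chosen plan satisfies
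$$|\lambda_J|+|\operatorname{supp}\lambda_J|/L\le(1+o(1))T^*(f),\qquad|\lambda_J|\le2M .$$

**Step 4.** By (7) and Lemma 2(b), $C_n\subseteq V(\lambda_j,\hat f)$ after round $j$. So all requested points lie in $S_n$, and the algorithm stops by the end of round $J$.

If the plan leaves the seed, it puts mass at least $m_0(\hat f)=(1-o(1))m_0(f)$ there. This absorbs all but $o(L)$ evaluations of Step 1. If it stays at the seed, the total outside Step 2 is at most the larger of the length of Step 1 and $\lceil(1+3\theta)^2L|\lambda_J|\rceil$. In both cases, $\tau\le(1+o(1))T^*(f)L$. ∎

### Proof of Theorem 4

**(a)** We use a regularized form of the equivalence theorem of Kiefer and Wolfowitz (1960). Given a set $S$ and a mass $N$, take a finite $Y\subseteq S$. Let $\pi$ maximize $\ln\det A_\pi$ among designs of mass $N$ on $Y$. First-order optimality gives, for $x\in Y$,
$$\frac{\langle k_x,A_\pi^{-1}k_x\rangle}{s^2(x)}\le\frac{\operatorname{tr}(\mathrm{Id}-A_\pi^{-1})}{N}\le\frac{2\gamma_N}{N}.$$
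Also $\langle u,A_\pi u\rangle=\|u\|_k^2+2\|u\|_\pi^2$. Apply Cauchy–Schwarz, and take $Y$ sufficiently dense in $S$. For all $x\in S$ and $\|u\|_k\le2B$, we obtain
$$\frac{u(x)^2}{2s^2(x)}\le\frac{\gamma_N}{N}\big(5B^2+2\|u\|_\pi^2\big). \tag{8}$$

Put $t=N/((5B^2+2)\gamma_N)$ and $J=\lceil4B^2b^2t\rceil$. *Phase $N$* has $J$ rounds. Starting from the current design $\lambda_0$, it sets $\lambda_{j+1}=\lambda_j+\pi_j/J$, where $\pi_j$ is the design above for $S(\lambda_j,f)$. The phase costs $N$.

Suppose that $T^*(f)\le t/4$. By Lemma 3(b) with $\theta=1$, there is a successful plan $(\lambda_j^*)$ with $J$ rounds, each of mass at most $t/J$. We show by induction that $V(\lambda_j,f)\subseteq V(\lambda_j^*,f)$. This is clear for $j=0$.

If it holds up to $j$, then $\lambda^*_{i+1}-\lambda^*_i$ is supported in $S(\lambda_i,f)$ for all $i\le j$. For $g\in V(\lambda_{j+1},f)$ and $u=g-f$, inequality (8) gives
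$$\|u\|^2_{\lambda^*_{j+1}}\le\frac{t\gamma_N}{JN}\sum_{i\le j}\big(5B^2+2\|u\|_{\pi_i}^2\big)\le\frac{t\gamma_N}{N}\big(5B^2+2\|u\|^2_{\lambda_{j+1}}\big)\le1 .$$
So phase $N$ ends with a certified answer.

Run the phases $N=1,2,4,\dots$, and play empty rounds once an answer is certified. This rule is non-anticipating and costs at most $T(f)$. It uses boundedly many rounds on $\{T\le M\}$. The sublevel sets of $T$ are sublevel sets of $T^*$, so they are closed, and Theorem 2 applies. Finiteness follows from $\gamma_N=o(N)$.

**(b)** The functions $g\in\mathcal F$ that agree with $f$ on $S$ are $m_S+u$, where $u$ vanishes on $S$ and $\|u\|_k^2\le B^2-\|m_S\|_k^2$. Hence $\Gamma(S)$ is the set on which all of them are positive. This is the classical optimal recovery formula (Golomb and Weinberger, 1959).

For any plan, induction gives $S(\lambda_j,f)\subseteq\Gamma^j(\{x_0\})$, because a function agreeing with $f$ on $\operatorname{supp}\lambda_j$ belongs to $V(\lambda_j,f)$. So $T^*(f)<\infty$ implies $Z\subseteq R(f)$. The statement about the first $ML$ evaluations follows from Lemma 4, as in the proof of Theorem 1.

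Conversely, call a set *accessible* if it lies in $S(\lambda_J,f)$ for some plan. Plans can be concatenated, so finite unions of accessible sets are accessible.

Suppose that each point of $S$ is accessible, and let $x\in\Gamma(S)$. The compact set $\{g\in\mathcal F:g(x)\le0\}$ is covered by the open sets $\{g:g(y)\ne f(y)\}$ with $y\in S$. So there are a finite $Y\subseteq S$ and $c>0$ with $\max_Y|g-f|\ge c$ on this compact set. Access $Y$ and put enough mass on each of its points. Then $x$ enters the safe set.

By induction, each point of $R(f)$ is accessible. The sets $S(\lambda,f)\setminus\{x_0\}$ are open in $\mathcal X$. Hence every compact $Z\subseteq R(f)\setminus\{x_0\}$ is accessible, and the corresponding design certifies it. ∎

### Proof of Theorem 5

We use bump functions, as in Scarlett et al. (2017). Let $0\le\varphi\le1$ be smooth and supported in the open unit ball, with $\varphi(0)=1$. The function $\varphi_z=\varphi((\cdot-z)/h)$ has norm $O(h^{-\nu})$ for $h\le1$.

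Take $h=C_1\varepsilon^{1/\nu}$, with $C_1$ so large that $5\varepsilon\|\varphi_z\|_k\le B/2$ for all $z$. For small $\varepsilon$, the constant function $\varepsilon$ has norm at most $B/2$. Choose $\Omega(h^{-d})$ centers $z\in\mathcal X$ that are more than $4h$ from each other and from $x_0$. Put
$$f_z=\varepsilon+2\varepsilon\varphi_z\in\mathcal F .$$

**A plan that knows $z$.** Let $r=\lfloor\nu\rfloor+1$ and $a=\min\{\nu,1\}/2$. The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. For $|v|\le1$, Cauchy–Schwarz in the Fourier domain therefore gives
$$|\Delta_v^ru(x)|\le C|v|^\nu\|u\|_k,\qquad|u(x+v)-u(x)|\le C|v|^a\|u\|_k,$$
where $\Delta_v^r$ is the $r$-th finite difference with step $v$.

To *visit* a point, put mass $C_2\varepsilon^{-2}$ on it. Here $C_2$ is large enough that all surviving $g$ then satisfy $|g-f_z|\le2^{-r-3}\varepsilon$ at that point. Since $f_z\ge\varepsilon$, the two inequalities give two rules, for a small constant $c>0$:

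- After $x_0$ is visited, all points within $c\varepsilon^{1/a}$ of it are in the safe set.
- If $x-v,\dots,x-rv$ have been visited and $|v|\le c\varepsilon^{1/\nu}$, then $x$ is in the safe set.

Divide the segment from $x_0$ to $z$ into at least $r$, and $O(\varepsilon^{-1/\nu})$, equal steps $v$ with $|v|\le c\varepsilon^{1/\nu}$. By the first rule, we can visit the first $r$ points of the grid with step $2^{-i}v$, for some $i=O(\ln(1/\varepsilon))$.

By the second rule, we can visit the next $r-1$ grid points. We then have the first $r$ points of the grid with twice the step. After $i$ doublings, the second rule lets us walk to $z$ with step $v$.

At the end, all surviving $g$ satisfy $g(z)-2g(x_0)\ge\varepsilon-3\cdot2^{-r-3}\varepsilon>0$. Thus $T^*(f_z)=O(\varepsilon^{-2-1/\nu})$.

**Every strategy must search.** We may assume that all $T(f_z)$ are finite. Theorem 2 gives a strategy on $\{f_z\}$ with cost at most $T+1$.

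Let $j(z)$ be the first round in which the safe set under $f_z$ meets the open ball $\mathbb B(z,h)$. Such a round exists. Otherwise the constant function $\varepsilon$, for which every answer is incorrect, would survive to the end.

Choose $z^*$ that maximizes $j(z)$, and write $f^*=f_{z^*}$ and $\lambda=\lambda_J^{f^*}$. Before round $j(z)$, the safe sets under $f_z$ and $f^*$ miss their respective balls. By (3) and induction, the two plans and their safe sets coincide through round $j(z)$. Therefore $S(\lambda,f^*)$ meets every ball $\mathbb B(z,h)$.

Let $x$ lie in such an intersection. The function $g=f^*-3\varepsilon\varphi_x$ belongs to $\mathcal F$ and satisfies $g(x)\le0$, so it has been discarded. This means
$$1<\|3\varepsilon\varphi_x\|_\lambda^2\le9b^2\varepsilon^2\,\lambda(\mathbb B(z,2h)).$$
The balls $\mathbb B(z,2h)$ are disjoint. Summing over $z$ gives
$$T(f^*)+1\ge|\lambda|=\Omega(h^{-d}\varepsilon^{-2})=\Omega(\varepsilon^{-2-d/\nu}).\qquad∎$$

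### Proof of Proposition 1

For every $u\in\mathcal H_k$, Cauchy–Schwarz gives $|u(x)|\le\sigma_n(x)(\|u\|_k^2+2\|u\|_n^2)^{1/2}$. On $\mathcal E$, Lemmas 1 and 2(a) then show that $|\mu_n-f|\le o(\sqrt L)\,\sigma_n$, uniformly over $n\le ML$. So every $x\ne x_0$ in the set (1) satisfies $\sigma_n^2(x)=O(1/L)$.

Let $\tilde\sigma_n\le\sigma_n$ be the posterior standard deviation when we also condition on the exact value at $x_0$. Fix $z\in Z$. By Assumption 1, $k_z$ is not a multiple of $k_{x_0}$, so $\tilde\sigma_0(z)>0$.

An evaluation at $x$ divides $\tilde\sigma_n^2(z)$ by at most $1+\tilde\sigma_n^2(x)/s^2(x)$. This factor is $1$ at the seed and $1+O(1/L)$ at every other permitted point. Hence $\sigma_n^2(z)$ stays above a positive constant for all $n\le ML$. For small $\delta$, the point $z$ therefore cannot enter the set (1) by that time. ∎
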